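# An exponential lower bound for disjunctive branch-and-cut on the Boolean quadric and cut polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cuts are needed to optimise over the Boolean quadric and cut polytopes when every pair of nodes has its own variable. We consider branch-and-cut proofs that branch on faces (for example, by fixing variables) and use disjunctions whose quadratic part has low rank. This includes lift-and-project cuts, and cuts may be nested and re-used freely. All triangle, hypermetric, gap and semidefinite inequalities are available at no cost, but cuts may not rely on an objective cut-off. We construct instances with $n$ nodes and bounded integer weights for which every such proof of the optimal value has size $2^{\Omega(n/\log n)}$. With weights of polynomial encoding length, the same holds even if bounds are rounded before pruning. Yet the bounded-weight instances are solved by $O(n)$ inequalities of bounded support and one $\{0,\frac12\}$-cut.

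**Keywords:** Zero–one quadratic programming; Max-cut problem; Lift-and-project; Cutting-plane proofs

## 1. Introduction

Exact algorithms for unconstrained zero–one quadratic programming and for the max-cut problem usually combine branching with cutting planes for the *Boolean quadric* or *cut* polytope [1–3]. Two general devices for generating such cuts are *rounding* and *disjunction*. Letchford [4] used disjunctions to separate over a class containing all odd bicycle wheel and $(2p+1,2)$-circulant inequalities. Letchford and Sørensen [5] reached the same inequalities much faster by rounding, in the form of $\{0,\frac12\}$-cuts, and asked how well their cuts would serve within branch-and-cut.

Two basic questions lie behind this work. First, could a branch-and-cut algorithm that has all of these cuts, and chooses them perfectly, always finish after polynomially many steps? Second, is rounding only a faster route to cuts that lift-and-project would soon find, or is it more powerful?

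Known lower bounds do not settle these questions. The difficulty is that all products $x_ix_j$ are variables, and that a cut can be re-used many times (see Section 2.4). To our knowledge, no superpolynomial bound was known in this setting even for lift-and-project cuts alone.

We answer both questions, without any complexity assumption. We give instances that need $2^{\Omega(n/\log n)}$ steps in a model that includes variable branching, lift-and-project cuts, the cuts of [5], and all Boros–Hammer, hypermetric, gap and semidefinite inequalities. A single $\{0,\frac12\}$-cut, of a kind outside the model, closes the gap on the same instances.

The proof has three ingredients.

1. A non-negative quadratic function rarely vanishes if the interaction between two groups of its variables has high rank. So, at a suitably random optimal solution, the tight inequalities of a short proof have only low-rank interactions.
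2. On functions with low-rank interactions, an expander graph lets us define an additive invariant that low-rank disjunctions cannot change.
3. The invariant is zero on the initial inequalities, but not on the objective.

Section 2 reviews earlier work. Section 3 defines the model and states the main theorem. The instances are built in Section 4, the lower bound is proved in Section 5, and Section 6 lists some open problems.

We write $V_n=\{1,\dots,n\}$ and call its members *nodes*. We set $D=n(n+1)/2$. For matrices, $\langle M,N\rangle=\sum_{ij}M_{ij}N_{ij}$. All implied constants are absolute.

## 2. Literature review

We recall the polytopes in Section 2.1, valid inequalities in Section 2.2, cutting planes in Section 2.3 and lower bounds in Section 2.4. Section 2.5 states two results that we will use.

### 2.1. The polytopes

The polytope $\mathrm{BQP}_n\subset\mathbb R^D$ is the convex hull of the points $(x,y)$ with $x\in\{0,1\}^n$ and $y_{ij}=x_ix_j$ for $i<j$. It is full-dimensional [1]. The *covariance map*
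$$z_{i,n+1}=x_i,\qquad z_{ij}=x_i+x_j-2y_{ij}$$
takes it bijectively to the cut polytope $\mathrm{CUT}_{n+1}$ [3]. We work with $\mathrm{BQP}_n$, and everything carries over under this map.

We identify a vertex of $\mathrm{BQP}_n$ with its vector $x$. An affine function $g$ of $(x,y)$ is then the same thing as a polynomial of degree at most two on $\{0,1\}^n$, and we write $g(x)$ for its value at a vertex. Inequalities are written as $g\ge0$.

### 2.2. Valid inequalities

The *trivial* and *triangle* inequalities [1,2] involve two and three nodes, respectively. The inequalities of Boros and Hammer [6] are
$$(a^Tx-b)(a^Tx-b-1)\ge0\qquad(a\in\mathbb Z^n,\ b\in\mathbb Z).\tag{1}$$
They include Padberg's clique inequalities and, via the covariance map, the odd clique and hypermetric inequalities. The *gap* inequalities [7] and the *semidefinite* inequalities $(a^Tx-b)^2\ge0$ also have the square of a linear form as their quadratic part. Semidefinite and triangle inequalities, together with branching, are the basis of solvers such as [8].

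### 2.3. Rounding and disjunctive cuts

If a sum of valid inequalities with integer data has even coefficients and an odd constant term, it can be halved and its constant rounded down. The result is a $\{0,\frac12\}$-*cut* [9]. When each inequality has at most two odd coefficients, such cuts correspond to odd cycles in an auxiliary graph. The algorithms of [5] apply this to a system in which each inequality involves at most five nodes.

A *lift-and-project cut* [10] for a relaxation $P$ is an inequality that holds on $P$ both when a chosen variable is 0 and when it is 1. More general disjunctions for quadratic problems are used in [11].

### 2.4. Known lower bounds

The cut polytope has no compact linear or semidefinite extended formulation [12,13]. Those results concern relaxations that are fixed before the objective is known, whereas cutting planes are chosen afterwards.

There are also bounds on the number of *rounds* of cuts [14,15]. The number of Chvátal rounds is at most quadratic in the dimension [16], and this is tight in general [17]. Many rounds need not mean many cuts, however. Let $a$ in (1) be a 0–1 vector. Fixing one variable turns (1) into another inequality of the same kind, so $O(n^2)$ lift-and-project cuts derive it (compare [18]). Yet the odd clique inequality needs linearly many levels of the Lasserre hierarchy [15].

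Exponential bounds on the *number* of cuts were proved by Pudlák [19] for Chvátal–Gomory cuts, and by Dash [20,21] for lift-and-project and split cuts. They use interpolation, which divides the variables between two subsystems. This method is not known to work when all products of variables are present. For systems with products, the known bounds concern tree-like proofs, in which an inequality must be derived again each time it is used [18,22,23]. In particular, Pitassi and Segerlind [23] showed that tree-like Lovász–Schrijver proofs cannot efficiently simulate Chvátal–Gomory cuts. Cutting-plane proofs can be exponentially shorter than branching trees [24].

### 2.5. Two tools

**Proposition 1** (see Ziegler [25]). *Each facet of a full-dimensional 0–1 polytope in $\mathbb R^D$ is defined by an inequality with integer data whose coefficients are at most $D^D$ in absolute value.*

**Proposition 2** (Marcus, Spielman and Srivastava [26]). *For every $m$ there is a 3-regular bipartite multigraph $H$, with $m$ vertices on each side, whose second largest adjacency eigenvalue is at most $2\sqrt2$.*

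By the standard eigenvalue bound, at least $\frac{3-2\sqrt2}{2}|U|\ge|U|/12$ edges leave any set $U$ of at most $m$ vertices. If every component of $H-W$ has at most $m$ vertices, then $(2m-|W|)/12\le3|W|$, which gives $|W|\ge 2m/37$. Therefore, if $|W|\le m/20$, the graph $H-W$ has a unique component with more than $m$ vertices. We call it the *giant component*. It has at least $m$ edges and maximum degree at most three, so it contains a matching with at least $m/5$ edges.

## 3. Branch-and-cut proofs

### 3.1. Quadratic rank

For an affine function $g$, let $Q(g)$ be the symmetric $n\times n$ matrix with zero diagonal whose $(i,j)$ entry is the coefficient of $y_{ij}$. Let $\|g\|$ be the largest absolute entry of $Q(g)$.

**Definition 1.** The *quadratic rank* $\operatorname{qr}(g)$ is the least rank of a matrix that agrees with $Q(g)$ off the diagonal.

The Boros–Hammer, hypermetric, gap and semidefinite inequalities have quadratic rank at most one. A product of two affine functions of $x$ has quadratic rank at most two. An inequality that involves only $k$ nodes has quadratic rank at most $k$.

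### 3.2. The model

Fix an integer $k\ge5$. Let $F$ be a face of $\mathrm{BQP}_n$. An inequality is *free* for $F$ if it is valid for $F$ and has quadratic rank at most $k$.

**Definition 2.** A *term* is a finite system of linear inequalities in $(x,y)$, all of whose non-negative combinations have quadratic rank at most $k$. A *disjunction* for $F$ is a finite family of terms such that each vertex of $F$ satisfies at least one of them.

**Definition 3.** A *branch-and-cut proof of order $k$* of an inequality is a rooted tree of subproblems with the following properties.

- Each subproblem has a face $F$, and the root has $\mathrm{BQP}_n$. If the subproblem is not a leaf, the faces of its children lie in $F$ and together contain all vertices of $F$.
- Each subproblem has a sequence of *cuts*. Each cut comes with a disjunction for $F$ and a polyhedron $P$. The polyhedron is defined by finitely many free inequalities for $F$ and earlier cuts of this subproblem or its ancestors. The cut must hold on the intersection of $P$ with each term.
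- The last cut of each leaf is the inequality to be proved.

The *size* of the proof is the total number of terms used, counted over all cuts.

Thus the size counts linear programs, and free inequalities cost nothing. An ordinary bounding step is a cut with one empty term. By induction, each cut is valid for the face of its subproblem. There is no limit on the size of coefficients.

The model allows branching on $x_i$, $y_{ij}$ or $z_{ij}$, and lift-and-project cuts on any of them. It allows arbitrary split disjunctions on the $x$ variables, even when each side is multiplied by all of the $x_j$ and $1-x_j$. Semidefinite bounds can be approximated to any accuracy by finitely many free inequalities. The cuts of [5] are included too.

**Proposition 3.** *Every cut generated by the algorithms of Letchford and Sørensen [5] has a proof of order five and size two.*

**Proof.** Such a cut has the form $\sum_{i=1}^t g_i\ge1$, where the inequalities $g_i\ge0$ form an odd cycle. This means that, at every vertex,
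$$g_i\equiv w_i+w_{i+1}+b_i\pmod 2,$$
where $w_{t+1}=w_1$ and $\sum_ib_i$ is odd. Here each $w_i$ is zero or a binary variable of the system, and $g_i,w_i,w_{i+1}$ together involve at most five nodes.

Put $v_i=w_i$ if $b_1+\dots+b_{i-1}$ is even, and $v_i=1-w_i$ otherwise. Then $g_i\equiv v_{i+1}-v_i \pmod 2$, so the inequalities $g_i\ge\pm(v_{i+1}-v_i)$ are valid and free. Since $v_{t+1}=1-v_1$, they give $\sum_ig_i\ge\pm(1-2v_1)$. The disjunction $v_1\le0$ or $v_1\ge1$ now yields the cut. □

The model does not allow rounding of, or splitting on, functions of high quadratic rank. Nor does it allow cuts that rely on an objective cut-off constraint.

### 3.3. The main result

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$, there is an affine function $f$ with integer coefficients of absolute value $O(1)$, whose minimum over $\mathrm{BQP}_n$ is zero, and which has the following properties.*

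(a) *The inequality $2f+1\ge0$ is a non-negative combination of $O(n)$ valid inequalities, each involving $O(1)$ nodes. From it, $f\ge0$ follows by one $\{0,\frac12\}$-cut.*

(b) *Every branch-and-cut proof of $f\ge-n^{-2n^2}$ of order at most $cn/\log n$ has size at least $2^{cn/\log n}$. In particular, this holds for proofs of $f\ge0$.*

A solver with an integral objective may prune as soon as its bound is within one of the optimum. The tolerance in (b) lets us account for this.

**Corollary 1.** *For all sufficiently large $n$, there are instances of unconstrained zero–one quadratic programming on $n$ variables, and of max-cut on $n+1$ nodes, with the following property. The weights are coprime integers (of both signs) with $O(n^2\log n)$ bits, and every branch-and-cut proof of order at most $cn/\log n$ of a bound within one of the optimum has size at least $2^{cn/\log n}$.*

## 4. The instances

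We first build a linear system in which a certain sum vanishes only because it is a small integer (Section 4.1). We then encode its variables as quadratic functions (Section 4.2), and describe some small solutions (Section 4.3).

### 4.1. An auxiliary linear system

Take $H$ from Proposition 2, and call its vertices *sites*. Put $\varepsilon_p=1$ for the sites on one side and $\varepsilon_p=-1$ for the others. Let $L=\lceil\log_2m\rceil+2$.

The *chain* has variables $s_j,t_j,u_j,w_j$ for $j=1,\dots,L$, and equations
$$s_j=u_j,\quad s_j=w_j,\quad t_j=u_j\quad(j\le L),\qquad t_j=u_{j+1}+w_{j+1}\quad(j<L).\tag{2}$$
The variable on the left of an equation is its *head*, and those on the right form its *tail*. Let $d$ be the solution of (2) in which all variables with index $j$ equal $2^{L-j}$.

The *auxiliary system* has a variable $\zeta_{(\gamma,p)}$ for each chain variable $\gamma$ and site $p$. It also has a *link* variable $\zeta_{(\kappa,e)}$ for each chain equation $\kappa$ and edge $e$ of $H$. For each $\kappa$ and $p$, it has the equation
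$$\zeta_{(\operatorname{head}(\kappa),p)}=\sum_{\gamma\in\operatorname{tail}(\kappa)}\zeta_{(\gamma,p)}+\sum_{e\ni p}\zeta_{(\kappa,e)}.\tag{3}$$
We use $v$ for an auxiliary variable and $C$ for one of the equations (3). Again, each $C$ has a head and a tail, and the tail has at most five members. Let $\omega_C$ be the left-hand side of $C$ minus its right-hand side.

Put $q_j=\sum_p\varepsilon_p\zeta_{(u_j,p)}$.

**Lemma 1.** *There are numbers $\theta_C$ with $|\theta_C|\le\frac12$ such that, identically in $\zeta$,*
$$q_L=2^{1-L}q_1+\sum_C\theta_C\,\omega_C.\tag{4}$$

**Proof.** In the chain, we have
$$u_j-2u_{j+1}=(t_j-u_{j+1}-w_{j+1})-(t_j-u_j)+(s_{j+1}-u_{j+1})-(s_{j+1}-w_{j+1}).$$
When the $\omega_C$ for a fixed $\kappa$ are added with signs $\varepsilon_p$, the link variables cancel. Hence $q_j-2q_{j+1}$ is a signed sum of distinct $\omega_C$, and different values of $j$ use different equations. Now apply the identity
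$$q_L=2^{1-L}q_1-\sum_{j<L}2^{j-L}(q_j-2q_{j+1}).\qquad\square$$

For a chain variable $\gamma$, let $\chi^\gamma$ be the incidence vector of the set consisting of $\gamma$ and the heads of all equations with $\gamma$ in their tail. No head occurs in a tail of (2), so these vectors form a basis. At $\chi^\gamma$, the head of each chain equation exceeds the sum of its tail by 0 or 1.

Given an edge $e=pp'$, place $\chi^\gamma$ at both $p$ and $p'$, set each $\zeta_{(\kappa,e)}$ to the excess of $\kappa$, and set all other variables to zero. This gives a 0–1 solution $\zeta^{\gamma,e}$ of (3) with $O(1)$ non-zero entries. We call it *elementary*.

Let $d^p$ be the vector that equals $d$ at site $p$ and is zero elsewhere. Expand $d$ in the basis $\{\chi^\gamma\}$. Since $d$ has no excess, we obtain
$$d^p+d^{p'}\in\operatorname{span}\{\zeta^{\gamma,e}:\gamma\text{ a chain variable}\}.\tag{5}$$

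### 4.2. The objective function

The binary variables $x$ are divided into *blocks* of three kinds:

- a block $\{a_v,b_v\}$ for each $v$;
- a block $\{b_C\}\cup\{a_{Cv}:v\in C\}$ for each $C$;
- a block $\{a'_{Cv},b'_{Cv}\}$ for each $C$ and each $v\in C$.

Their incidence vectors are denoted by $G_v$, $G_C$ and $G_{Cv}$. There are $O(mL)$ variables in all. Given $n$, we choose $m=\Theta(n/\log n)$ so that at most $n-2$ variables are used.

Define the linear forms
$$\xi_v=a_v-b_v,\qquad\xi_{Cv}=a_{Cv}-b_C,\qquad\xi'_{Cv}=a'_{Cv}-b'_{Cv}.$$
For each $C$, consider the homogeneous equations
$$\xi_{C,\operatorname{head}(C)}=\sum_{v\in\operatorname{tail}(C)}\xi_{Cv},\qquad\qquad\xi_v+\xi_{Cv}=2\xi'_{Cv}\quad(v\in C).\tag{6}$$
Let $\Phi_C$ be the sum of the squares of their residuals. Substitute $\zeta_v=\xi_v^2$, which is 0 or 1 at each vertex. Then $q_j$ and $\omega_C$ become quadratic functions of $x$. Our objective is
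$$f=q_L+3\sum_C\Phi_C.\tag{7}$$
Each variable occurs in $O(1)$ of the squares that make up $f$, so the coefficients of $f$ are bounded integers.

**Lemma 2.** *The function $f$ satisfies Theorem 1(a), and it vanishes at every 0–1 vector that satisfies all of the equations (6). In particular, its minimum is $f(0)=0$.*

**Proof.** Suppose that $\Phi_C(x)=0$ at a vertex $x$. By parity, $|\xi_{Cv}|=|\xi_v|=\zeta_v$ for all $v\in C$. The $\xi_{Cv}$ are all non-negative if $b_C=0$, and all non-positive if $b_C=1$. So the first equation in (6) gives $\omega_C=0$.

If instead $\Phi_C(x)\ne0$, then $\Phi_C\ge1$ and $|\omega_C|\le5$. In both cases $\theta_C\omega_C+3\Phi_C\ge0$, and this inequality involves $O(1)$ nodes. By (4),
$$f+\tfrac12=\sum_C(\theta_C\omega_C+3\Phi_C)+2^{1-L}\Big(\sum_{\varepsilon_p=1}\zeta_{(u_1,p)}+\sum_{\varepsilon_p=-1}(1-\zeta_{(u_1,p)})\Big)+\big(\tfrac12-2^{1-L}m\big).$$
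Every summand is non-negative at all vertices, since $2^{L-1}\ge2m$. This proves (a).

If all $\Phi_C$ vanish, then (4) gives $|q_L|\le2^{1-L}m\le\frac12$. As $q_L$ is an integer, $f=q_L=0$. □

### 4.3. Atoms

We need two families of real solutions of (6). Entries that are not mentioned are zero.

- The vector $T_v$ has $(a_v,b_v)=(1,-1)$, and $(a'_{Cv},b'_{Cv})=(\frac12,-\frac12)$ for each $C\ni v$.
- Let $C$ have head $h$, and let $v$ be in its tail. The vector $T_{Cv}$ has $a_{Ch}=a_{Cv}=1$, and value $-1$ on the rest of the block of $C$. It also has $(a'_{Ch},b'_{Ch})=(a'_{Cv},b'_{Cv})=(\frac12,-\frac12)$.

Direct substitution shows that these vectors satisfy (6). So does the incidence vector of every block.

Take an elementary solution $\zeta$. Call $v$ *active* if $\zeta_v=1$, and call $C$ active if it contains an active variable. An active $C$ has an active head and exactly one active tail variable, say $v(C)$. Given signs $\sigma_v,\sigma_C\in\{\pm1\}$, put
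$$T=\sum_{v\text{ active}}\sigma_vT_v+\sum_{C\text{ active}}\sigma_CT_{C,v(C)}.\tag{8}$$
The half-integral entries occur in pairs, so $T$ is a $\{0,\pm1\}$-vector. Its support is a union of blocks. Let $U$ be the incidence vector of that support. Then
$$A^+=\tfrac12(U+T),\qquad A^-=\tfrac12(U-T)$$
are 0–1 solutions of (6) with disjoint supports.

An *atom* is any such vector $A^\pm$, or the incidence vector of a block. We call atoms *disjoint* if their supports are. There is a constant $\Delta$ such that each atom contains at most $\Delta$ variables and each variable lies in at most $\Delta$ atoms. Since (6) is homogeneous, Lemma 2 shows that $f$ vanishes at every sum of pairwise disjoint atoms.

We give each block an *owner*. Site $p$ owns the blocks of the variables $(\gamma,p)$, and the blocks of the second and third kinds that belong to equations at $p$. The block of a link variable $(\kappa,e)$ is owned by one end of $e$. An atom *lies on* an edge if all of its variables are owned by the ends of that edge. Every atom lies on some edge, and the atoms obtained from $\zeta^{\gamma,e}$ lie on $e$.

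**Lemma 3.** *There are matrices $\tau_p$, one for each site, such that the following hold for every edge $e=pp'$.*

(i) *$\tau_p+\tau_{p'}$ is a linear combination of matrices $AB^T$, where $A$ and $B$ are disjoint atoms on $e$.*

(ii) *$\tau_p$ is a linear combination of matrices $AB^T$, where $A$ and $B$ are atoms on $e$, not necessarily disjoint. The absolute values of the coefficients sum to $O(m)$.*

(iii) *$\tau_p$ has zero diagonal.*

(iv) *$\langle Q(f),\tau_p\rangle=-8\varepsilon_p$.*

**Proof.** Define
$$K_v=G_vG_v^T-T_vT_v^T+\frac12\sum_{C\ni v}G_{Cv}G_{Cv}^T+\sum_{C:\,v\in\operatorname{tail}(C)}\big(G_CG_C^T-T_{Cv}T_{Cv}^T\big)$$
and $\tau_p=\sum_vd^p_vK_v$.

(i) Let $\mathcal N$ be the span of the matrices named in (i), and take $\zeta=\zeta^{\gamma,e}$ in (8). We have
$$UU^T-TT^T=2A^+(A^-)^T+2A^-(A^+)^T\in\mathcal N.$$
Distinct blocks in $U$ are disjoint atoms on $e$. Hence $\sum_GGG^T-TT^T\in\mathcal N$, where $G$ runs over the blocks in $U$.

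Now average over independent uniform signs. The mixed products in $TT^T$ disappear. The blocks $G_v$ and $G_C$ with $v$ and $C$ active always lie in $U$. For active $v$, the block $G_{Cv}$ lies in $U$ exactly when $\sigma_C=\sigma_v$. So the average is $\sum_v\zeta_vK_v$, and this lies in $\mathcal N$. By (5), so does $\tau_p+\tau_{p'}$.

(ii) Let $v=(\gamma,p)$. Each vector $T_v$ or $T_{Cv}$ in $K_v$ is half the difference of two vectors (8) for $\zeta^{\gamma,e}$ that differ in one sign. Each vector (8) equals $A^+-A^-$. Finally, the entries of $d$ sum to $O(m)$.

(iii) By (i), $\tau_p+\tau_{p'}$ has zero diagonal. But $\tau_p$ is supported on the variables owned by $p$, and $\tau_{p'}$ on those owned by $p'$.

(iv) Regard (7) as a real quadratic form $x^T\hat Qx$. Off the diagonal, $Q(f)=2\hat Q$, so (iii) gives $\langle Q(f),\tau_p\rangle=2\langle\hat Q,\tau_p\rangle$. The forms $\Phi_C$ vanish at all vectors that occur in the $K_v$. The form $q_L$ vanishes at all of them except $T_{(u_L,p)}$, where its value is $4\varepsilon_p$. Since $d_{u_L}=1$, the result follows. □

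## 5. The lower bound

For an affine function $g$, let $\rho(g)$ be the largest rank of a matrix
$$\big(A_i^TQ(g)B_j\big)_{i,j=1}^r,$$
where $A_1,\dots,A_r,B_1,\dots,B_r$ are pairwise disjoint atoms. This measure is subadditive and is unchanged by non-zero scaling. The diagonal of $Q(g)$ plays no role in it, so $\rho(g)\le\operatorname{qr}(g)$. Moreover, for disjoint atoms,
$$A^TQ(f)B=f(A+B)-f(A)-f(B)+f(0)=0,$$
so $\rho(f)=0$.

Section 5.1 shows that valid inequalities with large $\rho$ are rarely tight. Section 5.2 defines an invariant for functions with small $\rho$. Section 5.3 combines the two by a union bound, in the spirit of Haken's bottleneck counting [27].

### 5.1. Zeros of non-negative quadratic functions

**Lemma 4.** *Let $G(a,b)=\alpha(a)+\beta(b)+a^TMb$ be non-negative on $\{0,1\}^r\times\{0,1\}^r$, where $\alpha$ and $\beta$ are arbitrary functions and $M$ is non-singular. Then $G$ vanishes on at most a fraction $(3/4)^{r/2}$ of its domain.*

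**Proof.** Call $(a,a',b)$ a *fork* if $G(a,b)=G(a',b)=0$, and call $a+a'$ its *sum*. If $(a,a',b)$ and $(\bar a,\bar a',\bar b)$ are forks with the same sum, then
$$G(a,\bar b)+G(a',\bar b)+G(\bar a,b)+G(\bar a',b)=G(a,b)+G(a',b)+G(\bar a,\bar b)+G(\bar a',\bar b)=0.$$
By non-negativity, $G(a,\bar b)=0$. So, if $X$ and $Y$ are the sets of first and third members of the forks with a given sum, then $G$ vanishes on $X\times Y$.

We now use a familiar dimension argument (compare [28]). For $a,\bar a\in X$ and $b,\bar b\in Y$, we have $(a-\bar a)^TM(b-\bar b)=0$. Hence the affine dimensions of $X$ and $Y$ sum to at most $r$. An affine space of dimension $t$ contains at most $2^t$ binary points, so $|X||Y|\le2^r$.

A fork is determined by its sum and its first and third members. There are $3^r$ possible sums, so there are at most $6^r$ forks. On the other hand, if $G$ has $N$ zeros, the Cauchy–Schwarz inequality gives at least $N^2/2^r$ forks. Thus $N\le12^{r/2}=4^r(3/4)^{r/2}$. □

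We define a random vertex $x^*$ as follows. Each used variable independently picks, uniformly at random, one of the atoms that contain it. An atom is *selected* if all of its variables pick it. The selected atoms are pairwise disjoint. Keep each of them independently with probability $\frac12$, and let $x^*$ be the sum of those kept. Then $f(x^*)=0$ always holds.

**Lemma 5.** *There is a constant $c_1>0$ such that, if $g\ge0$ is valid for $\mathrm{BQP}_n$ and $\rho(g)\ge k$, then $\Pr[g(x^*)=0]\le3e^{-c_1k}$.*

**Proof.** Take pairwise disjoint atoms $A_1,\dots,A_k,B_1,\dots,B_k$ that give a non-singular matrix. They are selected independently, each with probability at least $\delta=\Delta^{-\Delta}$.

By the Chernoff bound, at least $\delta k/2$ of the $A_i$ are selected, except with probability at most $e^{-\delta k/8}$. Given these rows, fix equally many columns that form a non-singular submatrix with them. At least $\delta^2k/4$ of the corresponding $B_j$ are selected, except with probability at most $e^{-\delta^2k/16}$.

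In the remaining case, the selected atoms give a non-singular submatrix $M$ of order $r\ge\delta^2k/4$. Fix the selection, and fix which of the other selected atoms are kept. As a function of the remaining $2r$ choices, $g(x^*)$ has the form in Lemma 4. So it vanishes with probability at most $(3/4)^{r/2}$. We may take $c_1=\delta^2/32$. □

The next lemma deals with inequalities that are valid only on a face, or are only nearly tight. Put $\Gamma=(D+1)D^D$.

**Lemma 6.** *Let $g\ge0$ be valid for a face $F$ of $\mathrm{BQP}_n$. Except with probability at most $3(D+2)e^{-c_1k}$, either $x^*\notin F$ or we can write*
$$g=g'+g'',\qquad\rho(g')\le2k,\qquad\|g''\|\le\Gamma\,g(x^*).\tag{9}$$

**Proof.** Let $\pi\ge0$ be a valid inequality that defines $F$, with $\pi=0$ if $F=\mathrm{BQP}_n$. For a large enough number $M$, the inequality $g+M\pi\ge0$ is valid for $\mathrm{BQP}_n$. By Carathéodory's theorem,
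$$g+M\pi=\sum_{i=1}^t\mu_i\varphi_i,\qquad\mu_1\ge\dots\ge\mu_t>0,\qquad t\le D+1,$$
where the $\varphi_i\ge0$ are facet-defining inequalities as in Proposition 1.

Apply Lemma 5 to $\pi$ and to the $t$ initial partial sums. Except with the stated probability, each of these functions that vanishes at $x^*$ has $\rho<k$.

Suppose that this is so, and that $x^*\in F$. Then $\pi(x^*)=0$. Each $\varphi_i(x^*)$ is a non-negative integer, so it is zero whenever $\mu_i>g(x^*)$. The summands with $\mu_i>g(x^*)$ therefore form an initial partial sum $h$, possibly empty, that vanishes at $x^*$. Put $g'=h-M\pi$, and let $g''$ be the sum of the other summands. □

### 5.2. An invariant

Call $g$ *tame* if $\rho(g)\le m/240$.

**Lemma 7.** *One can assign to each tame $g$ a real number $\lambda(g)$, depending only on $Q(g)$, such that:*

(i) *$\lambda(\mu g+\nu h)=\mu\lambda(g)+\nu\lambda(h)$ for real $\mu,\nu$, whenever $g$, $h$ and $\mu g+\nu h$ are tame;*

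(ii) *$\lambda(g)=0$ if $\operatorname{qr}(g)\le m/240$;*

(iii) *$|\lambda(g)|\le c_2m^2\|g\|$, for a constant $c_2$;*

(iv) *$\lambda(f)=-8$.*

**Proof.** Let $W$ be a set of at most $m/20$ sites. An atom *avoids* $W$ if none of its variables is owned by a site in $W$. Call an $n\times n$ matrix $N$, not necessarily symmetric, *$W$-null* if $A^TNB=0$ for all disjoint atoms $A,B$ that avoid $W$.

For such a matrix, Lemma 3(i) shows that $\varepsilon_p\langle N,\tau_p\rangle$ is constant on each component of $H-W$. Let $\operatorname{val}(N)$ be this constant on the giant component. It is linear in $N$. It does not change if $W$ is enlarged within the size limit, because the new giant component lies in the old one.

*Claim. A $W$-null matrix $N$ of rank less than $m/5$ has $\operatorname{val}(N)=0$.*

Suppose otherwise, and take a matching $e_1,\dots,e_t$ in the giant component with $t\ge m/5$. By Lemma 3(ii), there are atoms $A_i,B_i$ on $e_i$ with $A_i^TNB_i\ne0$. For $i\ne j$, the atoms $A_i$ and $B_j$ are disjoint and avoid $W$, so $A_i^TNB_j=0$. Thus $N$ has rank at least $t$. This proves the claim.

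We now define $\lambda$ by removing a low-rank part of $Q=Q(g)$, using pivots of maximum volume as in [29]. Let $r=\rho(g)$. Choose $2r$ pairwise disjoint atoms, forming the columns of $n\times r$ matrices $\mathbf A$ and $\mathbf B$, so that $|\det(\mathbf A^TQ\mathbf B)|$ is as large as possible. This determinant is non-zero. Let $W_g$ be the set of sites that own variables of these atoms, so that $|W_g|\le4r\le m/60$. Put
$$R_g=Q\mathbf B\,(\mathbf A^TQ\mathbf B)^{-1}\mathbf A^TQ,\qquad N_g=Q-R_g.$$
If $r=0$, we take $R_g=0$ and $W_g=\emptyset$. In either case $R_g$ has rank at most $r$.

Let $A$ and $B$ be disjoint atoms that avoid $W_g$. Appending them to $\mathbf A$ and $\mathbf B$ multiplies the determinant by $A^TN_gB$. The new determinant is zero by the definition of $\rho$. Hence $N_g$ is $W_g$-null, and we set $\lambda(g)=\operatorname{val}(N_g)$.

(i) Write $u=\mu g+\nu h$ and $W=W_u\cup W_g\cup W_h$, so that $|W|\le m/20$. The matrix
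$$N_u-\mu N_g-\nu N_h=-R_u+\mu R_g+\nu R_h$$
is $W$-null and has rank at most $m/80$. Apply the claim.

(ii) Choose a diagonal matrix $E$ such that $Q+E$ has rank at most $m/240$. Then $N_g+E$ is $W_g$-null and has rank at most $m/120$, so its value is zero. Also $\operatorname{val}(E)=0$, by Lemma 3(iii).

(iii) Let $A$ and $B$ be any atoms that avoid $W_g$. Replacing a column of $\mathbf B$ by $B$ keeps the chosen atoms pairwise disjoint. By Cramer's rule and maximality, the entries of $(\mathbf A^TQ\mathbf B)^{-1}\mathbf A^TQB$ are therefore at most one in absolute value. Hence
$$|A^TN_gB|\le(r+1)\Delta^2\|g\|.$$
Now apply Lemma 3(ii) to an edge of the giant component.

(iv) Since $\rho(f)=0$, we have $N_f=Q(f)$. Use Lemma 3(iv). □

### 5.3. Completing the proof

**Proof of Theorem 1.** Part (a) is contained in Lemma 2. For (b), put $k=\lfloor m/1680\rfloor$ and $\eta=n^{-2n^2}$. Every function with $\rho\le7k$ is tame. Suppose that $f+\eta\ge0$ has a proof of order $k$ and size $S\le e^{c_1k/2}$. We derive a contradiction for large $n$. Since $k=\Theta(n/\log n)$, this suffices.

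*Step 1: listing the inequalities.* Take a cut $g\ge0$ of a subproblem with face $F$, and one of its terms that meets its polyhedron $P$. By Farkas' lemma and Carathéodory's theorem,
$$g=\sum_{i=1}^{t}\mu_ih_i+r,\qquad t\le D+1,\quad\mu_i\ge0.\tag{10}$$
Here each $h_i\ge0$ is a free inequality or an earlier cut. The function $r$ is a non-negative combination of the inequalities of the term, plus a non-negative constant. Thus $\operatorname{qr}(r)\le k$, and $r\ge0$ on the term.

Fix one representation (10) for each such term. List $g$, the $h_i$ and the initial partial sums of $\sum_i\mu_ih_i$, each together with $F$. Each listed function is non-negative on its face, and the list has at most $(2D+3)S$ entries.

*Step 2: choosing a vertex.* For large $n$,
$$(2D+3)S\cdot3(D+2)e^{-c_1k}<1.$$
So we can fix an outcome $x^*$ for which the conclusion of Lemma 6 holds for every entry of the list.

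Follow a path from the root to a leaf along which every face contains $x^*$. For each cut on the path, choose a term that $x^*$ satisfies. This term meets $P$, since $x^*\in P$. The corresponding representations (10) give a sequence $g_1,\dots,g_N=f+\eta$ of listed functions, with $N\le(2D+3)S$, such that
$$g_i=\mu g_j+\nu g_l+r,\qquad j,l<i,\quad\mu,\nu\ge0,\quad\operatorname{qr}(r)\le k,\quad r(x^*)\ge0.\tag{11}$$
Here $j,l,\mu,\nu$ and $r$ depend on $i$, and we set $g_0=0$. A free inequality is the case $\mu=\nu=0$. Fix a decomposition $g_i=g_i'+g_i''$ as in (9) for each $i$, with $g'_0=g''_0=0$.

*Step 3: following the invariant.* Put $K=2c_2m^2\Gamma$. We show by induction that
$$|\lambda(g_i')|\le iK\,g_i(x^*).\tag{12}$$
This is clear for $i=0$. For $i\ge1$, the relation (11) gives
$$\mu g_j(x^*)+\nu g_l(x^*)\le g_i(x^*).\tag{13}$$
Consider the function
$$h=g_i'-\mu g_j'-\nu g_l'-r=\mu g_j''+\nu g_l''-g_i''.$$
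The first expression shows that $\rho(h)\le7k$. The second, with (9) and (13), shows that $\|h\|\le2\Gamma g_i(x^*)$.

All summands and all initial partial sums of $\mu g_j'+\nu g_l'+r+h$ are tame. So Lemma 7(i) and (ii) give
$$\lambda(g_i')=\mu\lambda(g_j')+\nu\lambda(g_l')+\lambda(h).$$
By induction, (13) and Lemma 7(iii), the absolute value of the right-hand side is at most $(i-1)Kg_i(x^*)+Kg_i(x^*)$. This proves (12).

*Step 4: the objective.* Since $f(x^*)=0$, we have $g_N(x^*)=\eta$. Since $\rho(f)=0$, the function $g_N''=f+\eta-g_N'$ is tame. Therefore
$$8=|\lambda(f)|\le|\lambda(g_N')|+|\lambda(g_N'')|\le(N+1)K\eta.$$
But $N\le2^{O(n)}$ and $K\le n^{n^2+O(n)}$, so the right-hand side tends to zero. This is the required contradiction. □

**Proof of Corollary 1.** We may assume that nodes $n-1$ and $n$ are unused. Take
$$\tilde f=2n^{2n^2}f+z_{n-1,n},$$
whose minimum is zero. The function $f$ is an integer combination of squares $(\sum_ic_ix_i)^2$ with integer $c_i$ and $\sum_ic_i=0$. Such a square equals $-\sum_{i<j}c_ic_jz_{ij}$. So $\tilde f$ has coprime integer coefficients both in $(x,y)$ and in $z$, and $-\tilde f$ defines a max-cut instance.

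Together with the free inequality $z_{n-1,n}\le1$, the inequality $\tilde f\ge-1$ implies $f\ge-n^{-2n^2}$. A proof of the former thus gives a proof of the latter with the same size and order. Now apply Theorem 1(b). □

## 6. Conclusion

We have shown that branch-and-cut with disjunctions of low quadratic rank needs $2^{\Omega(n/\log n)}$ steps on the Boolean quadric and cut polytopes, however the cuts are chosen and re-used. Complete enumeration gives proofs of size $2^n$, so the exponent is optimal up to the logarithm. By Proposition 3, the bound applies to the cuts of [5]. It would still apply if hypermetric and gap inequalities, and all facets on at most $cn/\log n$ nodes, could be separated at no cost.

The result also shows that $\{0,\frac12\}$-cuts can be exponentially stronger than lift-and-project cuts for these polytopes. The step in Theorem 1(a) first aggregates inequalities so as to remove odd coefficients, as in [5], and then rounds. The difference is that the aggregate has high quadratic rank.

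Three questions remain open. First, is there a superpolynomial bound when arbitrary Chvátal–Gomory cuts in $(x,y)$ are allowed? Different instances would be needed. Second, does the bound persist for the full Lovász–Schrijver operators on $(x,y)$, or for cuts derived from an objective cut-off? Our argument does not cover these. Third, does Corollary 1 hold with bounded weights?
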